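\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand\bx{\mathbf x}
\newcommand\by{\mathbf y}
\newcommand\bth{\boldsymbol\theta}
\newcommand\rd{{\rm d}}
\newcommand\cO{\mathcal O}
\newcommand\cI{\mathcal I}
\newcommand\cJ{\mathcal J}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\kk{\Bbbk}
\newcommand{\smatrix}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\renewcommand\thesection{\Roman{section}}

\begin{document}
\title{A necessary and sufficient condition in the local implicit function theorem for time-delay algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
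\maketitle

\begin{abstract}
Chen, Ghanes and Barbot gave a sufficient condition for $p$ algebraic equations with commensurate delays to be solvable for $p$ variables after a bicausal change of coordinates, and asked for a weaker one. We give a condition that is necessary and sufficient. The result is local. It concerns analytic equations in a full-rank normal form, near a generic solution or near an equilibrium at which finitely many ranks are constant. For $p\ge2$, the condition is that the Jacobian has a polynomial right-inverse modulo the equations and all their delays. For $p=1$ this is not enough, as an example shows, and the right-inverse must exist modulo the undelayed equation alone. A finite algorithm checks the condition. The result is applied to the elimination of constraints from delayed differential-algebraic equations (DDAEs).
\end{abstract}

\noindent\textbf{Index Terms:} time-delay, implicit function theorem, bicausal changes of coordinates, flatness, differential-algebraic equations

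\section{Introduction}\label{sec:1}

Three constraints will serve as a guide. With $x_i(-j)=x_i(t-j)$ and a constant $e\ne0$, they are
\begin{align*}
a(\bx_1,\bx_2)&=\big(x_1+x_1(-1)\big)/x_2(-1)+e=0,\\
b(\bx_1,\bx_2)&=\big(x_2+x_2(-1)\big)\big(x_2(-1)+x_2(-2)\big)-x_1(-1)x_1(-2)x_2(-1)=0,\\
c(\bx_1,\ldots,\bx_4)&=\big[\,b(\bx_1,\bx_2),\ b(\bx_3,\bx_4)\,\big]^T=0 .
\end{align*}
Given $p$ such equations $\lambda(\bx)=0$ in $n$ unknowns, one looks for a bicausal change of coordinates $(\tilde x_1,\tilde x_2)=\varphi(\bx)$, with $\tilde x_1\in\mathbb R^p$, after which the equations imply $\tilde x_1=\eta(\tilde\bx_2)$. This is possible for $a$. We shall see that it is impossible for $b$ near the equilibrium $(2,1)$. Nevertheless it is possible near $(2,1,2,1)$ for $c$, which consists of two uncoupled copies of $b$.

The problem was studied by Chen, Ghanes and Barbot \cite{CGB} in the algebraic framework of \cite{Xia}. Write $\rd\lambda=L(\bx,\delta)\rd x$, where $\delta$ is the delay operator. Theorem~1 of \cite{CGB}, which builds on \cite{CM,MM}, says that $\lambda$ can be completed to a bicausal change of coordinates if and only if $L$ has a polynomial right-inverse. An equivalent condition, called \textbf{(C)} there, is that $\rd\lambda$ spans a closed module with a causal right-annihilator. The implicit function theorem \cite[Corollary~1]{CGB} follows, with \textbf{(C)} as a sufficient condition. The condition is not necessary. Remark~2 of \cite{CGB} observes that $a$ violates \textbf{(C)}, satisfies it on the constraint set, and has the same solutions as a function $\hat\lambda$ which satisfies it. When and how such a $\hat\lambda$ can be found is left open.

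We answer this question locally, for analytic equations satisfying the rank assumption \textbf{(A)} below. We work either near a generic solution, where functions are understood as local branches, or near an equilibrium satisfying constant rank conditions. The example $a$ suggests that right-invertibility of $L$ along the solutions is the correct condition. We prove that this is so for $p\ge2$, and the example $b$ disproves it for $p=1$. For a single equation the correct condition is right-invertibility modulo $\lambda$ alone, without the delays of $\lambda$.

The closest other work concerns flatness of discrete-time systems. Tests for forward-flatness are given in \cite{KDS,KSS1}, and tests for backward-flatness in \cite{SKS,KSS2}. Flatness passes to the linearization along trajectories \cite{KDGS}. Applied to $\lambda=0$, the test of \cite{KSS2} decides whether the solutions can be parametrized by free functions and their delays, and our algorithm extends that test. A parametrization of the solutions is, however, not yet a change of the $n$ ambient coordinates; the equation $b$ has the first but not the second. To pass from one to the other when $p\ge2$, we adapt the method of generic projections of Jelonek, Kaliman, Nori and Srinivas \cite{Jel,Kal,Sri}. In affine algebraic geometry that method straightens an $m$-dimensional affine space in dimension $n\ge 2m+2$. For delay equations the threshold turns out to be $n\ge m+2$.

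Section~\ref{sec:2} fixes the local setting. Section~\ref{sec:3} states the theorem, proves the necessity of the condition and treats $b$. Section~\ref{sec:4} gives the algorithm and proves sufficiency. DDAEs are considered in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

\section{Notations and Preliminaries}\label{sec:2}

\begin{center}\small
\begin{tabular}{p{0.12\textwidth}p{0.8\textwidth}}
$\delta$, $\Delta$ & backward and forward shifts; $y(-j)=\delta^jy$ and $y(+j)=\Delta^j y$ for any function $y$.\\
$\by_{[N]}$ & $(y,y(-1),\ldots,y(-N))$; we write $\by$ if $N$ is immaterial.\\
$R(\delta]$ & polynomials $\sum_j\alpha_j\delta^j$ with coefficients in a ring $R$, with the rule $\delta\alpha=\alpha(-1)\delta$.\\
$Dy$ & the Jacobian $\sum_j\frac{\partial y}{\partial x(-j)}\delta^j$, so that $\rd y=Dy\,\rd x$. We put $L=D\lambda$.\\
$h_i$, $h$ & $\lambda_i$ is a function of $\bx_{[h_i]}$, and $h=\max_i h_i$. We take $h\ge1$, the case $h=0$ being classical.\\
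$m$ & $n-p$.
\end{tabular}
\end{center}

Fix a reference solution $x^*:\mathbb Z\to\mathbb R^n$ of $\lambda=0$. For each $t$, the function $\lambda$, or a local branch of it, is real analytic near $(x^*(t),\ldots,x^*(t-h))$. All manifolds and functions are germs along $x^*$. We assume throughout:

\medskip\noindent\textbf{(A)}: the $p\times n$ matrix with rows $\partial\lambda_i/\partial x$ and the $p\times n$ matrix with rows $\Delta^{h_i}\big(\partial\lambda_i/\partial x(-h_i)\big)$ both have rank $p$ along $x^*$.\medskip

The \emph{constraint manifolds} are
$$M_N=\{\bx_{[N]}\mid \lambda_i(-j)=0\ \text{ for } 1\le i\le p,\ 0\le j\le N-h_i\}.$$
By \textbf{(A)}, the defining equations have independent differentials. Also by \textbf{(A)}, the two truncations of $M_N$, which delete the oldest or the newest sample, are submersions to $M_{N-1}$ and to its shift, respectively.

Let $\xi$ consist of $d=mh+\sum_i h_i$ of the variables $\bx_{[h-1]}$ forming a chart of $M_{h-1}$. Let $u$ consist of $m$ components of $x$ such that the other $p$ columns of $\partial\lambda/\partial x$ are independent. Then
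\begin{equation}\label{eq:chart}
\big(\xi(-N-1),\mathbf u_{[N]}\big)\ \text{ is a chart of } M_{N+h},\qquad N\ge0 .
\end{equation}
If $p=1$, then $M_{h-1}$ is the whole space and $\xi=\bx_{[h-1]}$.

\begin{rem}
Assumption \textbf{(A)} is a normal form for nonsingular constraints. Suppose that the solution pieces of any system, possibly with redundant equations, form analytic manifolds $M_N$ of dimensions independent of $t$, and that both truncations are submersions. Choose equations by increasing delay. Those of delay less than $N$, with their shifts, define a manifold $M'_N\supseteq M_N$, and we add independent equations of $M_N$ in $M_N'$. Since both truncations are still submersions on $M_N$, the new differentials are independent on the fibres of both truncations of $M_N'$. This is \textbf{(A)} for the equations chosen so far. In particular, at most $n$ equations are ever chosen.
\end{rem}

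In \cite{CGB} singularities are disregarded. The next definition makes this convention precise. Let $\mathcal R$ be the ring generated over $\mathbb Q$ by the components of $x$ and $\lambda$, all partial derivatives of $\lambda$, and their forward and backward shifts.

\begin{defn}
The solution $x^*$ is \emph{generic} if every element of $\mathcal R$ that vanishes along $x^*$ at one instant vanishes on the constraint manifolds at all instants.
\end{defn}

The ring $\mathcal R$ is countable. Hence, by Baire's theorem, generic solutions are dense when $\lambda$ is a single analytic function, the $M_N$ are globally defined and connected, and the truncations are surjective submersions. For generic $x^*$, consider the quotients of elements of $\mathcal R$ whose denominators do not vanish along $x^*$. Their restrictions to the constraint manifolds form a field $\mathcal F$, and a nonzero element of $\mathcal F$ vanishes nowhere along $x^*$.

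We treat two cases together.
\begin{itemize}
\item[\textbf{(E)}] $x^*$ is constant (an \emph{equilibrium}), $\lambda$ is a single germ, and $\kk=\mathbb R$.
\item[\textbf{(G)}] $x^*$ is generic, and $\kk$ is the field of the sequences of values of the elements of $\mathcal F$ along $x^*$. Any larger field of real sequences, invariant under both shifts, may be used instead.
\end{itemize}
Let $\cO$ be the ring of power series in finitely many deviations $x_i(-j)-x_i^*(t-j)$, $j\ge0$, which have coefficients in $\kk$ and converge near the origin for each $t$. The shift $\delta$ acts on the variables and on the coefficients. In case \textbf{(E)}, $\cO$ is simply the ring of time-invariant causal analytic germs. In case \textbf{(G)}, an element of $\cO$ has one local branch for each $t$, and either all or none of its branches are zero. We do not require the branches to glue to a global function.

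From now on ``function'' means a series of this kind. The ring $\cO$ is a local integral domain. The Taylor coefficients of composites, implicit functions and flows are rational expressions in those of the data. So the classical implicit function, rank and Frobenius theorems hold within this class. In general proofs, all coordinates are centred at the reference solution, which is called the origin.

\begin{defn}[cf.\ \cite{CM,CGB}]
A map $z=\varphi(\bx)\in\cO^n$ is a \emph{bicausal change of coordinates} if $x=\varphi^{-1}(\mathbf z)$ for some function $\varphi^{-1}$.
\end{defn}

In that case $\partial\varphi/\partial x$ is invertible, so the shifts of $z$ have independent differentials. Hence $\varphi^{-1}$ is a two-sided inverse, and $D\varphi$ is invertible over $\cO(\delta]$.

Let $\cI\subset\cO$ be the ideal generated by all $\lambda_i(-j)$, $j\ge0$. Because the truncations are submersions, a function of $\bx_{[N]}$ lies in $\cI$ exactly when it vanishes on $M_N$, and $\delta$ is injective on $\cO/\cI$.

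\begin{defn}
We say that $\lambda=0$ \emph{implies} $\mu=0$ if the components of $\mu$ lie in $\cI$. The two systems are \emph{equivalent} if these components and their delays generate $\cI$.
\end{defn}

\section{Necessary and sufficient condition for time-delay algebraic equations}\label{sec:3}

Put
$$\cJ=\cI\ \text{ if } p\ge2,\qquad\qquad \cJ=\lambda\,\cO\ \text{ if } p=1 .$$
Polynomial matrices are congruent modulo $\cJ$ if their coefficients are.

\begin{thm}[implicit function theorem]\label{thm:1}
Let $\lambda$ satisfy \textbf{\textup{(A)}}. Let $x^*$ be either a generic solution or an equilibrium that is regular in the sense of Definition~\ref{def:reg} below. The following are equivalent.
\begin{itemize}
\item[(i)] There is a bicausal change of coordinates $(\tilde x_1,\tilde x_2)=\varphi(\bx)$, with $\tilde x_1\in\mathbb R^p$, such that $\lambda=0$ implies $\tilde x_1=\eta(\tilde\bx_2)$ for some function $\eta$.
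\item[(ii)] There is a bicausal change of coordinates $(\tilde x_1,\tilde x_2)=\varphi(\bx)$, with $\tilde x_1\in\mathbb R^p$, such that $\lambda=0$ is equivalent to $\tilde x_1=0$.
\item[(iii)] There is $\hat\lambda\in\cO^p$ such that $\hat\lambda=0$ is equivalent to $\lambda=0$ and $D\hat\lambda$ has a right-inverse over $\cO(\delta]$.
\item[(iv)] There is $L^\dagger\in\cO(\delta]^{n\times p}$ with $LL^\dagger\equiv{\rm I}_p$ modulo $\cJ$.
\end{itemize}
The implications (i)$\Leftrightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) also hold at equilibria that are not regular.
\end{thm}

\begin{rem}
The hypothesis of \cite{CGB} is the exact identity $LL^\dagger={\rm I}_p$, which (iv) relaxes to a congruence. The equivalence of (iii) and (iv) answers the question of \cite[Remark~2]{CGB} in the present setting. In either form, $L^\dagger$ must have no pole on the constraint set. For $\lambda=\exp(x_2)(x_1-x_1(-1))$ there is the meromorphic right-inverse $[0,1/\lambda]^T$. But $L\equiv \exp(x_2)[1-\delta,\ 0]$ modulo $\lambda$, so (iv) fails, and with it (i).
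\end{rem}

The special role of $p=1$ comes from the following lemma.

\begin{lem}\label{lem:1}
Let $p=1$. If $\hat\lambda\in\cO$, the equation $\hat\lambda=0$ is equivalent to $\lambda=0$, and $\partial\hat\lambda/\partial x\neq0$ at the origin, then $\lambda=\gamma\hat\lambda$ for a unit $\gamma\in\cO$.
\end{lem}

\begin{proof}
After renumbering, $\hat\lambda$ is a unit times
$$\mu=x_1-G\big(x_2,\ldots,x_n,x(-1),\ldots,x(-H)\big),$$
where $H$ is taken minimal. If $H\le h$, then $\mu$ vanishes on $M_h=\{\lambda=0\}$ and is a multiple of $\lambda$. The factor is a unit, since $\rd\mu\ne0$ at the origin.

Suppose $H>h$. We show by induction on $N$ that a function $g(\bx_{[H-1]})$ in the ideal $\cI_N=(\mu,\ldots,\mu(-N))$ is zero. The induction starts with $\cI_{-1}=0$. Write $g=\sum_{j=0}^N\beta_j\mu(-j)$, substitute $x_1=G$, and expand in powers of $x_2,\ldots,x_n$. Each coefficient of $g|_{x_1=G}$, shifted forward once, is a function of $\bx_{[H-1]}$ lying in $\cI_{N-1}$. Hence $g|_{x_1=G}=0$.

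Now $G$ depends on some variable $x_i(-H)$, and $g$ does not. Differentiate repeatedly with respect to this variable. As $\cO$ is a domain, we get $(\partial^sg/\partial x_1^s)|_{x_1=G}=0$ for all $s$, so $g=0$. This completes the induction. Since $\lambda$ is a nonzero function of $\bx_{[H-1]}$ and lies in some $\cI_N$, the case $H>h$ is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The implication (ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(ii): Replace $\tilde x_1$ by $\tilde x_1-\eta(\tilde\bx_2)$. The change of coordinates is still bicausal, and now $\tilde x_1\in\cI^p$. At the origin, $\partial\tilde x_1/\partial x$ therefore vanishes on $\ker\partial\lambda/\partial x$. Since $\partial\varphi/\partial x$ is invertible, $\partial\tilde x_2/\partial x$ is injective on this $m$-dimensional kernel. In the chart \eqref{eq:chart} this says that $\partial\tilde x_2/\partial u$ is invertible. By triangularity, the shifts of $\tilde x_2$ have independent differentials on the constraint manifolds. Thus $\cI$ contains no nonzero function of $\tilde\bx_2$. Every function is congruent to a function of $\tilde\bx_2$ modulo the shifts of $\tilde x_1$, so these shifts generate $\cI$.

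(ii)$\Rightarrow$(iii): Take $\hat\lambda=\tilde x_1$. The first $p$ columns of $(D\varphi)^{-1}$ form a right-inverse.

(iii)$\Rightarrow$(iv): Let $\hat L=D\hat\lambda$ and $\hat L\hat L^\dagger={\rm I}_p$. Suppose first that $p\ge2$. Write $\hat\lambda=\sum_jS_j\lambda(-j)$ and $\lambda=\sum_jT_j\hat\lambda(-j)$, and put $S=\sum_j S_j\delta^j$, $T=\sum_j T_j\delta^j$. Differentiation gives $\hat L=SL$ and $L=T\hat L$ over $(\cO/\cI)(\delta]$. Hence $({\rm I}_p-TS)L=0$ there. If $C\delta^j$ were the lowest nonzero term of ${\rm I}_p-TS$, we would have $C\cdot(\partial\lambda/\partial x)(-j)=0$, against \textbf{(A)}. So $TS={\rm I}_p$, and $L^\dagger=\hat L^\dagger S$ satisfies (iv).

If $p=1$, the constant term of $\hat L\hat L^\dagger=1$ shows that $\partial\hat\lambda/\partial x\ne0$ at the origin. By Lemma~\ref{lem:1}, $\lambda=\gamma\hat\lambda$ with $\gamma$ a unit. Then $L=\gamma\hat L+\hat\lambda\,D\gamma$, and $L^\dagger=\hat L^\dagger\gamma^{-1}$ satisfies (iv).

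(iv)$\Rightarrow$(i): This is shown in the proof of Theorem~\ref{thm:2}.
\end{proof}

For $p=1$, the ideal $\cJ$ cannot be replaced by $\cI$.

\begin{pro}\label{pro:1}
At the equilibrium $(2,1)$, the equation $b=0$ of Section~\ref{sec:1} satisfies \textbf{\textup{(A)}}, and $Db$ has a right-inverse modulo $\cI$. However, none of (i)--(iv) holds.
\end{pro}

\begin{proof}
At the equilibrium, $\partial b/\partial x=(0,2)$ and $\partial b/\partial x(-2)=(-2,2)$, so \textbf{(A)} holds. Put
$$\psi=\frac{x_2+x_2(-1)}{x_1(-1)},\qquad \vartheta=x_1-\psi .$$
Then $\psi$ is a unit, and $b=x_1(-1)x_1(-2)\big(\psi\,\psi(-1)-x_2(-1)\big)$. Modulo $\cI$ we obtain
$$\vartheta(-1)=\frac{x_2+x_2(-1)}{\psi}-\psi(-1)\equiv\frac{x_2}{\psi},\qquad \vartheta(-2)\equiv\frac{x_2(-1)}{\psi(-1)}\equiv\psi ,$$
and therefore
\begin{equation}\label{eq:par}
x_1\equiv\vartheta+\vartheta(-2),\qquad x_2\equiv\vartheta(-1)\vartheta(-2).
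\end{equation}
Add an unknown $x_3$ and the equation $x_3=0$, and let $\sigma=x_3+\vartheta$. The map
$$\big(x_1-\sigma-\sigma(-2),\ \ x_2-\sigma(-1)\sigma(-2),\ \ \sigma\big)$$
is a composite of two triangular bicausal maps. By \eqref{eq:par}, its first two components vanish on the enlarged constraint. By (i)$\Rightarrow$(iv) with $p=2$, the matrix ${\rm diag}(Db,1)$ is right-invertible over $(\cO/\cI)(\delta]$. Hence so is $Db$.

Return to the single equation, and suppose that $Db\,L^\dagger\equiv1$ modulo $b\,\cO$. Let $[r_1,r_2]^T\delta^j$ be the highest nonzero term of $L^\dagger$. Modulo $b$, the coefficient of $\delta^{j+2}$ in $Db\,L^\dagger$ is
$$x_1(-1)\big(\psi\, r_2(-2)-x_2(-1)r_1(-2)\big)\equiv x_1(-1)\,\psi\,\big(r_2(-2)-\psi(-1)r_1(-2)\big).$$
So $r_2(-2)-\psi(-1)r_1(-2)$ is a multiple of $b$. It does not depend on the undelayed variable $x_2$, for which $b=0$ can be solved, so it is zero. Differentiating it with respect to $x_2(-1)$ gives $r_1=0$, and then $r_2=0$. This is a contradiction. Thus (iv) fails, and so do (i)--(iii).
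\end{proof}

The device of an additional unknown works in general.

\begin{cor}\label{cor:1}
Let $p=1$ and assume \textbf{\textup{(A)}}. Suppose that $x^*$ is generic, or that $(x^*,0)$ is a regular equilibrium of the system $\lambda=0$, $x_{n+1}=0$. Then this enlarged system satisfies (i)--(iv) if and only if $L$ has a right-inverse modulo $\cI$.
\end{cor}

\begin{proof}
The enlarged system satisfies \textbf{(A)}, and $(x^*,0)$ is generic if $x^*$ is. It has the same quotient ring $\cO/\cI$, and its Jacobian is ${\rm diag}(L,1)$. Apply Theorem~\ref{thm:1} with $p=2$.
\end{proof}

\section{An algorithm for the condition and the construction of the coordinates}\label{sec:4}

We write the constraint in state form. For $p\ge2$, put $\cB=\cO/\cI$ and $v=u$. For $p=1$, put $\cB=\cO$ and $v=x$. In both cases, with $\zeta=\xi(-1)$, we have
$$\xi=f(\zeta,v)\quad\text{in }\cB .$$
For $p=1$, the map $f$ is the linear map that deletes $x(-h)$, and $\lambda=\lambda(\zeta,v)$. We call the elements of $\delta\cB$ \emph{delayed}. They do not depend on $v$.

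Let $A$ and $B$ be matrices of functions of $(\zeta,v)$ with equally many rows, where $A$ has $d$ columns. Let the rows of $B^\perp$ be a basis of the left kernel of $B$. Stack all partial derivatives of $B^\perp A$ with respect to $v$, of orders $0,\ldots,d$. Let $\rho(A,B)$ be a basis of the row space of this stack that contains an identity submatrix. If $B$ and the stack have constant rank, then $\rho(A,B)$ depends only on $\zeta$, and for every delayed vector $w$,
\begin{equation}\label{eq:rho}
Aw\in{\rm im}\,B\iff\rho(A,B)\,w=0 .
\end{equation}
To see this, note that over the field of fractions the rank of the stack grows with the order until it stays constant, and it is at most $d$. So the row space of the stack is stable under $\partial/\partial v$. A derivative of a row of $\rho(A,B)$ lies in this space and vanishes in the columns of the identity submatrix. It is therefore zero. Finally, $Aw\in{\rm im}\,B$ means $B^\perp Aw=0$, and this identity can be differentiated with respect to $v$. This proves \eqref{eq:rho}.

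For $p=1$, the same operation can be carried out modulo $\lambda$, that is, on $\{\lambda=0\}$ with $u$ in place of $v$. We denote it by $\rho_\lambda$. Then \eqref{eq:rho} holds with its left side read modulo $\lambda$.

\begin{algorithm}[ht]
\caption{}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $\lambda$ satisfying \textbf{(A)}
\ENSURE YES/NO
\STATE Set $l\leftarrow0$ and $\omega_0\leftarrow{\rm I}_d$.
\STATE Set $A\leftarrow\omega_l(f)\,\partial f/\partial\zeta$, $\ B\leftarrow\omega_l(f)\,\partial f/\partial v$ and $C\leftarrow\rho(A,B)$.
\STATE If $p=1$, append to $C$ the rows of $\rho_\lambda\big(\smatrix{A\\ \partial\lambda/\partial\zeta},\smatrix{B\\ \partial\lambda/\partial v}\big)$.
\STATE Let $\omega_{l+1}(\xi)$ be the forward shift of a basis of the row space of $C(\zeta)$.
\STATE If $\omega_{l+1}$ has no rows, return YES. If it has as many rows as $\omega_l$, return NO.
\STATE Set $l\leftarrow l+1$ and go to line 2.
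\end{algorithmic}
\end{algorithm}

\begin{defn}\label{def:reg}
The solution $x^*$ is \emph{regular} if every matrix whose kernel or row space is computed in Algorithm~\ref{alg:1} has constant rank near $x^*$.
\end{defn}

By Leibniz' rule, these ranks depend neither on the chosen bases nor on the chart $\xi$ of $M_{h-1}$.

\begin{thm}\label{thm:2}
Assume \textbf{\textup{(A)}}. Every generic solution is regular. At a generic solution or a regular equilibrium, Algorithm~\ref{alg:1} stops after at most $d\le nh$ passes, and it returns YES if and only if the conditions of Theorem~\ref{thm:1} hold. If it returns YES and $p=1$, then $\varphi$ in (ii) can be chosen with delay at most $h$, and with $\varphi^{-1}$ of delay at most $nh-1$.
\end{thm}

\begin{rem}
Without line 3, Algorithm~\ref{alg:1} is the backward-flatness test of Kolar, Schrotshamer and Sch\"oberl \cite[Algorithm~10]{KSS2}, applied to $f$. At an equilibrium, the integrability of that sequence and the resulting parametrization are due to them. We include short proofs, because we also need line 3 and case \textbf{(G)}. What is added here is line 3, the link with condition (iv), and the extension of the parametrization to a bicausal change of coordinates.
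\end{rem}

The proof uses two lemmas, which are proved after the theorem. Subscripts $\zeta$ and $v$ denote partial derivatives.

\begin{lem}\label{lem:2}
Suppose that $x^*$ is regular.
\begin{itemize}
\item[(a)] A delayed $w\in\cB^d$ satisfies $\omega_{l+1}(-1)\,w=0$ if and only if there is a vector $\nu$ over $\cB$ with
\begin{equation}\label{eq:step}
\omega_l\,(f_\zeta w+f_v\nu)=0\qquad\text{and, if } p=1,\quad \lambda_\zeta w+\lambda_v\nu\in\lambda\cO .
\end{equation}
If $w$ depends only on $\zeta$, then $\nu$ can be chosen to depend only on $(\zeta,v)$.
\item[(b)] The distributions $\cD_l=\ker\omega_l$ are involutive and increase with $l$.
\item[(c)] If the algorithm returns YES, there are a chart $z$ of $M_{h-1}$ and a function $\theta(\zeta,v)$, with $\partial\theta/\partial v$ invertible, such that in $\cB$
\begin{equation}\label{eq:tri}
z_i=\phi_i\big(z_{i+1}(-1),\ldots,z_d(-1),\theta\big),\qquad 1\le i\le d .
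\end{equation}
If $p=1$, one can also arrange that $\lambda$ is a unit times $\theta_1$.
\end{itemize}
\end{lem}

By descending induction, \eqref{eq:tri} shows that $z_i$ is a function of $\bth_{[d-i]}$. Since $x$ is a function of $z$, we get
\begin{equation}\label{eq:Gamma}
x=\Gamma(\bth_{[d-1]})\quad\text{in }\cB .
\end{equation}
Let $p\ge2$. By \eqref{eq:chart}, $(z(-N-1),\bth_{[N]})$ is a chart of $M_{N+h}$. So $\cB$ is the ring of functions of the independent variables $\theta,\theta(-1),\ldots$, with $\theta\in\mathbb R^m$. Call a tuple $y\in\cB^q$ vanishing at the origin \emph{generating} if $\theta$ is a function of $\by$. Call it \emph{admissible} if, in addition, $\by_{[N]}$ has a Jacobian matrix of constant rank for all large $N$.

An \emph{open set} of matrices $P$ over $\kk$ will mean a set $\{\chi\ne0\}$, where $\chi$ is a polynomial over $\kk$ in the entries of $P$ and their shifts. Finitely many nonempty open sets always meet. Indeed, let $\chi_1(P_1)\ne0$ and $\chi_2(P_2)\neq0$. On the line $P_1+s(P_2-P_1)$, $s\in\mathbb Q$, both $\chi_1$ and $\chi_2$ are nonzero polynomials in $s$. So $\chi_1\chi_2\ne0$ at some point of the line.

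\begin{lem}\label{lem:3}
Let $x^*$ be regular, let $p\ge2$ and $m\ge1$, and suppose that the algorithm returns YES. For every admissible $y\in\cB^q$ there is a nonempty open set $\Omega_y\subseteq\kk^{(n-1)\times q}$ such that $Py$ is generating for all $P\in\Omega_y$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:2}]
\emph{Generic solutions are regular.} The field $\mathcal F$ is stable under both shifts. By implicit differentiation, it is also stable under partial derivatives in any chart of a constraint manifold formed by variables $x_i(-j)$. Such a chart extends to one of the same kind on any longer time window, because the truncations are submersions.

Compute kernels and bases by Cramer's rule. By induction, the entries of all matrices in the algorithm restrict to elements of $\mathcal F$. A minor that vanishes at $x^*$ therefore vanishes on the constraint manifolds. This gives constant rank when $p\ge2$, and in lines 3 and 4 when $p=1$. In line 2 with $p=1$, the Jacobian matrices of $f$ are constant, so all matrices there are functions of $\xi=\bx_{[h-1]}$ only. As $M_{h-1}$ is the whole space, their ranks are constant too.

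The bound on the number of passes follows from Lemma~\ref{lem:2}(b). It remains to show that (iv) implies YES and that YES implies (i). This also completes the proof of Theorem~\ref{thm:1}.

\emph{(iv) implies YES.} Let $\Pi={\rm I}_n-L^\dagger L$. The coefficients of $L\Pi=({\rm I}_p-LL^\dagger)L$ lie in $\cJ$. Fix a column $\tau$ of $\Pi$, and define operators $\tau_j$ on $\cO$ by
$$(Dy)\,\tau=\sum_{j\ge0}\tau_j(y)\,\delta^j .$$
They obey the chain rule. Moreover,
$$\tau_0(y(-1))=0,\qquad \tau_{j+1}(y(-1))=\tau_j(y)(-1),\qquad \tau_j(\lambda_i)\in\cJ .$$
In particular they preserve $\cI$, so they act on $\cB$. Put $w_j=\tau_j(\xi)$ and $\nu_j=\tau_j(v)$. Then
$$w_{j+1}=f_\zeta\,w_j(-1)+f_v\,\nu_{j+1},$$
and for $p=1$ also $\lambda_\zeta\,w_j(-1)+\lambda_v\,\nu_{j+1}\in\lambda\cO$.

Suppose that the algorithm returns NO at pass $l$. By Lemma~\ref{lem:2}(b), $\omega_l$ and $\omega_{l+1}$ have the same nonzero row space. By Lemma~\ref{lem:2}(a) and the injectivity of $\delta$, the equality $\omega_lw_{j+1}=0$ implies $\omega_lw_j=0$. Since $w_j=0$ for large $j$, we get $\omega_lw_j=0$ for all $j$. This holds for every column $\tau$. Hence $\omega_l\,D\xi\,\Pi=0$ over $\cB$, that is,
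$$\omega_l\,D\xi=(\omega_l\,D\xi\,L^\dagger)\,L .$$
At the origin, the forms $\omega_l\rd\xi$ are thus combinations of the $\rd\lambda_i(-j)$. This is impossible, because the $\rd\xi_i$ are independent on the constraint manifolds.

\emph{YES implies (i) for $p=1$.} Here \eqref{eq:Gamma} is an identity in $\cO$, and $d=nh$. So $\theta(\bx_{[h]})$ is a bicausal change of coordinates with the stated delays. By Lemma~\ref{lem:2}(c), $\lambda=0$ is equivalent to $\theta_1=0$.

\emph{YES implies (i) for $p\ge2$.} If $m=0$, then \eqref{eq:Gamma} says that $x\in\cI^n$, and we are done. Let $m\ge1$. For $y,y'\in\cB^n$, write $y\sim y'$ if $y'=\varphi(\by)$ for some bicausal $\varphi$. We shall prove
\begin{equation}\label{eq:goal}
x\sim(0,\theta),
\end{equation}
which is (i) with $\eta=0$.

For generating $(n-1)$-tuples, write $\beta\approx\beta'$ if $(\beta,0)\sim(\beta',0)$. Three rules hold.
\begin{itemize}
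\item[(R1)] If $\beta$ is generating and $g\in\cB$ vanishes at the origin, then $(\beta,g)\sim(\beta,0)$. Indeed, $g$ is a function of $\beta$ and its delays, and a triangular map subtracts it.
\item[(R2)] If two generating tuples $\beta$ and $\beta'$ differ in one entry only, then $\beta\approx\beta'$. Indeed, say $\beta=(\alpha,g)$ and $\beta'=(\alpha,g')$. Then (R1) gives $(\alpha,g,0)\sim(\alpha,g,g')\sim(\alpha,g',g)\sim(\alpha,g',0)$.
\item[(R3)] We have $\beta\approx G\beta$ for every invertible matrix $G$ over $\kk$.
\end{itemize}

\emph{Step 1: for admissible $y$, the tuples $Py$ with $P\in\Omega_y$ lie in a single class of $\approx$, denoted by $[y]$.} Let $P,\bar P\in\Omega_y$. Choose $P'$ so that, for every $i$, its first $i$ rows followed by the remaining rows of $P$ form a matrix in $\Omega_y$, and likewise with $\bar P$. Each of these conditions on $P'$ is open, and is satisfied by $P$ or by $\bar P$. So $P'$ exists. Changing one row at a time and using (R2), we get $Py\approx P'y\approx\bar Py$.

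\emph{Step 2: if $y$ and $(y,g)$ are admissible, where $g$ is a single entry, then $[y]=[(y,g)]$.} Choose $[P,\pi]\in\Omega_{(y,g)}$ with $P\in\Omega_y$, where $\pi$ is a column. Take an invertible $G$ such that $G\pi$ has at most one nonzero entry. The generating tuples $GPy$ and $G(Py+\pi g)$ differ in at most one entry, so (R2) and (R3) apply. The position of $g$ in the tuple plays no role.

\emph{Step 3: $x$ and $\theta$ are joined by admissible tuples, with one entry inserted or deleted at a time.} All tuples below are generating, so we only check the ranks. Number the components of $x$ so that the last $p$ columns of the second matrix in \textbf{(A)} are independent.

First insert $x_1(-1),\ldots,x_n(-1),x_1(-2),\ldots,x_n(-h)$, in this order. For a tuple $y=(\bx_{[j]},x_1(-j-1),\ldots,x_i(-j-1))$, the entries of $\by_{[N]}$ are $\bx_{[N+j]}$ and the first $i$ components of $x(-N-j-1)$. For $N\ge h$, a chart of $M_{N+j}$ together with the first $m$ components of $x(-N-j-1)$ is a chart of $M_{N+j+1}$. So the rank is constantly $\dim M_{N+j}+\min(i,m)$.

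Next insert the entries of $z(-1)$ and $\theta$, and then delete those of $\bx_{[h]}$. Each of these tuples consists of functions on $M_h$ and contains a chart of $M_h$. So the rank of $\by_{[N]}$ is constantly $\dim M_{N+h}$.

Finally delete $z_1(-1),\ldots,z_d(-1)$, in this order. Let $y=(z_{i+1}(-1),\ldots,z_d(-1),\theta)$. By \eqref{eq:tri}, all entries of $\by_{[N]}$ are functions of its entries $z_{i+1}(-N-1),\ldots,z_d(-N-1),\bth_{[N]}$. These belong to a chart, so the rank is constant.

\emph{Step 4.} By Steps 2 and 3, $[x]=[\theta]$. Choose $P\in\Omega_x$ of rank $n-1$, and complete it to an invertible matrix by a row $\pi$. By (R1), $x\sim(Px,\pi x)\sim(Px,0)$. Choose $P'\in\Omega_\theta$ of rank $m$. A linear change of coordinates gives $(P'\theta,0)\sim(0,\theta)$. Since $Px\approx P'\theta$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:2}]
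(a) For $p\ge2$ this is \eqref{eq:rho}. Let $p=1$. By \eqref{eq:rho}, $\omega_{l+1}(-1)w=0$ means two things: some $\nu_1$ solves $Aw+B\nu_1=0$ in $\cO$, and some $\nu_2$ solves both conditions \eqref{eq:step} modulo $\lambda$. A solution of \eqref{eq:step} serves as both. Conversely, given $\nu_1$ and $\nu_2$, we have $B(\nu_2-\nu_1)\equiv0$ modulo $\lambda$. Since $B$ has constant rank, there is $\nu_0\in\ker B$ with $\nu_0\equiv\nu_2-\nu_1$. Then $\nu=\nu_1+\nu_0$ solves \eqref{eq:step}. For the last assertion, complete $(\zeta,v)$ to a chart and set the other coordinates equal to zero.

(b) We have $\cD_0=0$. By (a), $\cD_{l-1}\subseteq\cD_l$ implies $\cD_l\subseteq\cD_{l+1}$. Suppose that $\cD_l$ is involutive, say $\cD_l=\ker\rd g$ with $g=g(\xi)$. Then \eqref{eq:step} says that the vector field
$$W=w(\zeta)\,\partial_\zeta+\nu(\zeta,v)\,\partial_v$$
annihilates $g\circ f$ and, if $p=1$, satisfies $W\lambda\in\lambda\cO$. The Lie bracket of two such fields is again such a field, and its $\zeta$-component is the bracket of the $\zeta$-components. Hence $\cD_{l+1}$ is involutive.

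(c) By the Frobenius theorem, there is a chart $z$ in which every $\cD_l$ is spanned by $\partial/\partial z_1,\ldots,\partial/\partial z_{d_l}$, where $d_l=\dim\cD_l$. The last $d_l$ equals $d$. For $d_l<i\le d_{l+1}$, part (a) gives a vector field
$$W_i=\partial/\partial z_i(-1)+\nu_i\,\partial_v$$
on the space of $(z(-1),v)$. Regard each $z_j$ as a function on this space, through $f$. Then $W_iz_j=0$ for $j>d_l$, in particular for $j\ge i$. If $p=1$, also $W_i\lambda\in\lambda\cO$.

Starting from $(z(-1),v)$, follow $W_1$ until $z_1(-1)=0$, then $W_2$ until $z_2(-1)=0$, and so on. Call the end point $(0,\theta)$. We have $\theta=v$ when $z(-1)=0$, so $\partial\theta/\partial v$ is invertible. The point reached after the first $i$ flows is recovered from $(0,\theta)$ by reversing the remaining flows. It therefore depends only on $z_{i+1}(-1),\ldots,z_d(-1)$ and $\theta$. The first $i$ flows leave $z_i$ unchanged, which gives \eqref{eq:tri}.

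If $p=1$, then $\lambda$ satisfies a homogeneous linear differential equation along each flow. Hence $\lambda$ is a unit times $\lambda(0,\theta)$. By \textbf{(A)}, this function of $\theta$ has a nonzero differential at the origin. A delay-free change of $\theta$ makes it the first component.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:3}]
Write $\rd y=Q\,\rd\theta$ at the origin, with $Q\in\kk(\delta]^{q\times m}$. Since $y$ is generating, $Q$ has a polynomial left-inverse. Let $V_N(Q)$ be the $\kk$-span of the rows of $Q,\delta Q,\ldots,\delta^NQ$, which represent the differentials of $\by_{[N]}$. Always $V_N(PQ)\subseteq V_N(Q)$. Suppose that
\begin{equation}\label{eq:V}
V_N(PQ)=V_N(Q)
\end{equation}
for an $N$ at which $\by_{[N]}$ has constant rank. By the rank theorem, $\by_{[N]}$ is then a function of $Py$ and its first $N$ delays, so $Py$ is generating. If one matrix $P$ satisfies \eqref{eq:V}, a nonzero minor defines an open set of such matrices. Since $n-1\ge m+1$, and zero rows may be added, it suffices to find one $P$ with $m+1$ rows that satisfies \eqref{eq:V} for all large $N$. This is the only place in the construction where $p\ge2$ is needed.

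Invertible column operations on $Q$ do not affect \eqref{eq:V}. Let $\kappa_i$ be the degree of the column $Q_i$, and let $Q_\infty$ be the matrix of the leading coefficients of the columns. We may assume that $Q_\infty$ has rank $m$. Indeed, suppose that $Q_\infty\alpha=0$ with $0\ne\alpha\in\kk^m$. Choose $k$ with $\alpha_k\neq0$ and $\kappa_k$ maximal. Replacing $Q_k$ by $\sum_{\alpha_i\ne0}Q_i\,\alpha_i(+\kappa_i)\,\delta^{\kappa_k-\kappa_i}$ lowers its degree. No column can become zero, so this process ends.

Let $U_N$ be the space of rows in $\kk(\delta]^{1\times m}$ whose $i$-th entry has degree at most $N+\kappa_i$ for each $i$. Then $V_N(Q)\subseteq U_N$. If $PQ_\infty$ has rank $m$, cancelling leading terms gives
\begin{equation}\label{eq:U}
U_N=U_{-1}+V_N(PQ).
\end{equation}
If $PQ$ also has a left-inverse, then the finite-dimensional space $U_{-1}$ lies in $V_N(PQ)$ for large $N$, and \eqref{eq:V} follows. So we need $P\in\kk^{(m+1)\times q}$ such that $PQ_\infty$ has rank $m$ and $PQ$ has a left-inverse.

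\emph{Case \textbf{\textup{(E)}}.} The matrix $Q(s)$ has rank $m$ for every $s\in\mathbb C$. The $(m+1)\times m$ matrices of rank less than $m$ have codimension two. So, for each $s$, the complex $P$ with ${\rm rank}\,PQ(s)<m$ have codimension two. The union of these sets over $s$ lies in a proper algebraic subset, and so does the set of $P$ with ${\rm rank}\,PQ_\infty<m$. Choose a real $P$ outside both. Then $PQ(s)$ has rank $m$ for all $s\in\mathbb C$, and the Smith form gives a polynomial left-inverse.

\emph{Case \textbf{\textup{(G)}}.} We use a cyclic vector argument, of the kind familiar from primitive elements of difference fields \cite{Cohn}. The constant term $Q^0$ of $Q$ has rank $m$. Choose $P_1\in\mathbb Q^{m\times q}$ with $P_1Q^0$ and $P_1Q_\infty$ invertible. Let $\mathcal T$ be the quotient of $\kk(\delta]^{1\times m}$ by the left submodule generated by the rows of $P_1Q$. By \eqref{eq:U}, its dimension $k$ over $\kk$ is finite. It suffices to find a row $\pi\in\kk^{1\times q}$ such that $\pi Q$ generates $\mathcal T$, for then $P=\smatrix{P_1\\ \pi}$ has both properties. We may assume $k\ge1$.

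Since $\delta$ is bijective on $\kk$, the set $\delta\mathcal T$ is a submodule. Since $P_1Q^0$ is invertible, it contains the classes of the unit rows. Hence $\delta\mathcal T=\mathcal T$. The rows of $Q$ generate $\mathcal T$, so $V_K(Q)$ maps onto $\mathcal T$ for some $K$. It follows that for every $j$ the rows of $\delta^jQ,\ldots,\delta^{j+K}Q$ span $\mathcal T$. Pick one new independent row from each of $k$ disjoint blocks of exponents. This gives $j_1<\cdots<j_k$ and unit rows $\pi_1,\ldots,\pi_k$ such that the $\pi_s\delta^{j_s}Q$ form a basis of $\mathcal T$.

Let $\alpha\in\kk$ be the component of $x^*$ that corresponds to $u_1$. By \eqref{eq:chart}, the difference of two distinct shifts of this variable does not vanish on the constraint manifolds. By genericity, the shifts of $\alpha$ are pairwise distinct. Put $\pi=\sum_{i=0}^{k-1}\alpha^ir_i$ with $r_i\in\mathbb Q^{1\times q}$. Then
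$$\delta^{j_s}\pi Q=\sum_{i=0}^{k-1}\alpha(-j_s)^i\,r_i\,\delta^{j_s}Q,\qquad 1\le s\le k .$$
The determinant in $\mathcal T$ of the $k$ right-hand sides is a polynomial over $\kk$ in the entries of the $r_i$. It is not the zero polynomial: the Vandermonde matrix $[\alpha(-j_s)^i]$ is invertible, so suitable $r_i$ over $\kk$ turn the right-hand sides into the $\pi_s\delta^{j_s}Q$. Hence it is nonzero for some rational $r_i$, and then $\pi Q$ generates $\mathcal T$.
\end{proof}

\begin{example}
1) For the equation $a=0$ of Section~\ref{sec:1},
$$L=\frac1{x_2(-1)}\big[\,1+\delta,\ (e-a)\delta\,\big],\qquad L\smatrix{1\\-1/e}x_2(-1)=1+a\,\frac{x_2(-2)}{e\,x_2(-1)}\,\delta .$$
So (iv) holds, and Theorem~\ref{thm:1} applies at every generic solution.

2) Consider $c=0$ at $(2,1,2,1)$, with $u=(x_1,x_3)$. By \eqref{eq:par}, $(\vartheta,\ldots,\vartheta(-3))$ can replace $\xi$ as a state for each copy of $b$. In these states $f$ is linear, because $\vartheta=x_1-\vartheta(-2)$. All matrices of the algorithm are then constant, so the equilibrium is regular. By Proposition~\ref{pro:1}, the block diagonal matrix $Dc$ has a right-inverse modulo $\cI$. Hence a bicausal change of the four coordinates turns $c=0$ into $\tilde x_1=0\in\mathbb R^2$, although neither copy of $b$ can be straightened within its own two variables.

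3) Let $n=3$, $y_1=x_1+x_2$, $y_2=x_2+x_3$, and $\lambda=x_1+y_1(-1)+y_2\,y_2(-1)$, near the origin. Here $\xi=x$ and $f=v$. In the first pass, line 3 produces the row $\rd y_1(-1)+y_2\,\rd y_2(-1)$ and its derivative $\rd y_2(-1)$. So $\omega_1$ spans $\rd y_1$ and $\rd y_2$. In the second pass $\smatrix{B\\ \lambda_v}$ is invertible, and the answer is YES. Indeed, $(\lambda,y_1,y_2)$ is bicausal.

The entries of $L$ all have degree one, with leading coefficients $1$, $1+y_2$ and $y_2$. Every ratio of two of them depends on the undelayed variables. The pairwise test of Lemma~1 and Algorithm~1 in the arXiv version of \cite{CGB} therefore rejects this equation. For this reason we have not used that test.
\end{example}

\section{Application to differential-algebraic equations with time-delays}\label{sec:5}

Each step of the index reduction in \cite{CGB} eliminates the constraint from a system
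$$\Xi:\qquad E(\bx,\delta)\dot x=F(\bx),\qquad 0=\lambda(\bx),$$
and assumes \textbf{(C)} in order to do so. For this purpose an auxiliary unknown does no harm, so the condition modulo $\cI$ is enough for every $p$.

\begin{cor}\label{cor:2}
Let $x^*$ be an equilibrium of the constraint at which \textbf{\textup{(A)}} holds. Assume that it is regular, for the enlarged system of Corollary~\ref{cor:1} if $p=1$. Suppose that $L$ has a right-inverse modulo $\cI$. Then there are functions $\Theta(\bx)\in\mathbb R^m$ and $\Gamma(\bth)\in\mathbb R^n$ and an integer $N$ with the following property. Let $\Xi^*$ be the system obtained by substituting $x=\Gamma(\bth)$ into $E\dot x=F$. For continuously differentiable trajectories which, with sufficiently long histories, stay close to $x^*$ and $\Theta(\bx^*)$:
\begin{itemize}
\item[(a)] if $x$ solves $\Xi$ on $[0,T)$ and also satisfies $\lambda=0$ on $[-N,0]$, then $\theta=\Theta(\bx)$ solves $\Xi^*$ and $x=\Gamma(\bth)$ on $[0,T)$;
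\item[(b)] if $\theta$ solves $\Xi^*$ on $[0,T)$, then $x=\Gamma(\bth)$ solves $\Xi$ and $\Theta(\bx)=\theta$ there.
\end{itemize}
\end{cor}

\begin{proof}
If $p=1$, first add the unknown $x_{n+1}$ and the equation $x_{n+1}=0$. Take $\varphi$ from item (ii) of Theorem~\ref{thm:1}, and put $\Theta=\tilde x_2$ and $\Gamma=\varphi^{-1}(0,\cdot)$. Then $\lambda\circ\Gamma=0$, and $\Theta\circ\Gamma$ is the identity. This gives (b). The components of $x-\Gamma\circ\Theta$ lie in $\cI$, so they are combinations of finitely many shifts of the constraints. For large $N$, the identity $x=\Gamma(\bth)$ therefore holds at all times that enter $\Xi$ on $[0,T)$. Substituting it gives (a).
\end{proof}

\begin{example}
Consider $\dot x_1=F(\bx)$, $b(\bx)=0$ near $(2,1)$. By Proposition~\ref{pro:1}, no bicausal change of $(x_1,x_2)$ solves the constraint. With the auxiliary unknown we obtain $\Theta=\vartheta$ and $\Gamma=\big(\theta+\theta(-2),\ \theta(-1)\theta(-2)\big)$. The DDAE becomes the scalar neutral equation
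$$\dot\theta+\dot\theta(-2)=(F\circ\Gamma)(\bth).$$
\end{example}

\section{Conclusions and Perspectives}\label{sec:6}

For analytic delay constraints satisfying \textbf{(A)}, near a generic solution or a regular equilibrium, we have determined when the conclusion of the implicit function theorem of \cite{CGB} holds. The Jacobian must be right-invertible modulo the constraints and their delays if $p\ge2$, and modulo the undelayed constraint if $p=1$. For a single equation the two conditions differ, and one auxiliary unknown removes the difference.

Several questions remain. At an equilibrium that is not regular, we have proved only the necessity of the condition. For $p\ge2$ we have given no bound on the delay of $\varphi$. Global statements and noncommensurate delays have not been considered.

\end{document}
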